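# SeqPTR: The Minimax Exponent of Column-Private Community Detection and a Sharp Threshold for Impossibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column-node differential privacy asks for community labels on the $n$ left nodes of a bipartite network while hiding all edges of any one of its $m$ right nodes. We determine the minimax misclassification exponent of this problem in the two-community degree-corrected blockmodel with logarithmic left degrees and $m=n^{1-\gamma+o(1)}$. Write $n^{-\psi_*+o(1)}$ for the non-private risk. If $\gamma>\psi_*$, no private estimator beats random guessing at any constant privacy budget, although the non-private error is polynomially small. If $\gamma<\psi_*$, every constant budget gives polynomially small error, and we find its exact exponent, which has a jump. The lower bounds show that a private estimator cannot afford to concentrate its errors on the difficult nodes. The exponent is attained in polynomial time by SeqPTR, which releases labels sequentially after a stability test. For denser networks we also obtain the exact exponent, and we reduce the best known budget for exact recovery by a factor exceeding $\sqrt n$.

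## 1 Introduction

Let $B\in\{0,1\}^{n\times m}$ record the edges between $n$ left nodes, which are to be clustered, and $m$ right nodes, which are to be protected. Wang and Shen (2026) formulated this problem under column-node differential privacy (DP), where adjacent networks differ in one whole column. Their estimator, Bi-NetPTR, perturbs a spectral embedding. When edge probabilities are of order $\theta_0^2$, its error bound contains the privacy term $n\log(1/\delta)/(\varepsilon^2\theta_0^8m^2)$. They prove a lower bound for edge privacy, but none for column privacy.

The true cost of column privacy is not evident. One column supplies at most one edge to each left node, which suggests that it costs about as much as edge privacy. But one column also influences many released labels at once, and these effects may accumulate. We show that both behaviors occur and locate the boundary between them.

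### 1.1 Our Contributions

First, we find a sharp threshold for private recovery. Doing better than chance is possible if the non-private error is polynomially smaller than $m/n$, and impossible if it is polynomially larger. The impossibility follows from a finite-sample inequality valid for any two-class model with independent entries.

Second, we determine the minimax exponent on the possible side. It has two phases. In one, the exponent is that of privately testing a single label. In the other, it is strictly smaller and depends on the number of labels that one column influences.

Third, we attain the exponent in polynomial time, with privacy on every input. The estimator does not know the right labels or the degree parameters.

Finally, we treat denser networks. There a budget of order $\log n/(\theta_0^2m)$ gives exact recovery, whereas the Bi-NetPTR bound needs $\varepsilon\gg\sqrt n/(\theta_0^4m)$ even for consistency.

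Our exact exponents concern two communities with a known symmetric connectivity matrix, while Wang and Shen allow any fixed number of communities. The degree of our polynomial running time is a large constant, and we make no claim of practicality.

### 1.2 Related Literature

Non-private exponents were obtained by Zhang and Zhou (2016) and, for bipartite networks, by Zhou and Amini (2020). Edge-private recovery is studied by Mohamed et al. (2022), Chen et al. (2023) and Cohen-Addad et al. (2026). Node-private recovery is studied by Klopp and Zadik (2026) and Marchis et al. (2026a,b). In that setting the protected node is itself labelled, so consistency requires $\varepsilon\to\infty$. This obstruction is absent here.

*Lower bounds.* That privacy limits mutual information is known (De, 2012; Cuff and Yu, 2016). We combine it with a quantitative form of the common-information argument of Gács and Körner (1973). Information contraction has been used for local privacy (Duchi and Rogers, 2019). In the central model, dimension-dependent bounds usually come from fingerprinting (Bun et al., 2014). We also use the standard coupling form of group privacy (Acharya et al., 2021). The cap on the exponential tilt in our first phase reflects the clamped likelihood ratios of Canonne et al. (2019).

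*Mechanisms.* We use propose-test-release (Dwork and Lei, 2009) with a computable certificate, as Wang and Shen do. Certificates for discrete outputs, such as that of Gu and Cai (2026), require the whole output to be stable. Here polynomially many labels may be unstable. We borrow five further ideas:

- subsample-and-aggregate (Nissim et al., 2007);
- linear programs as Lipschitz extensions (Kasiviswanathan et al., 2013);
- soft removal of outliers (Sealfon and Ullman, 2019);
- regularization over subsets of the data (Linder et al., 2025);
- retirement of records that have influenced an answer (Kaplan et al., 2021).

In our procedure the retirement is hidden from the output, and no constant factor in $\varepsilon$ is lost.

### 1.3 Organization and Notations

Section 2 gives the model and the main theorem. Section 3 constructs SeqPTR, Section 4 establishes its optimality, and Section 5 treats denser networks. The remaining proofs are in the supplementary material.

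We identify the column $B_j$ with a subset of $[n]$ and write $B_{i\cdot}$ for row $i$. The projection of $x$ onto $[u,v]$ is $[x]_u^v$. The norm $\|x\|_{(p)}$ is the sum of the $p$ largest absolute coordinates of $x$. Mutual information $I(\cdot\,;\cdot)$ is in nats. An event has *overwhelming probability* if its complement has probability smaller than every power of $n$.

## 2 Bipartite Community Detection and Column-Node Privacy

### 2.1 Network Model

Fix $a>b>0$, $C_0\ge1$, $\gamma\in(0,1)$ and a sequence $\xi_n\to0$ with $\xi_n\ge1/\log n$. The left and right labels are $z\in\{\pm1\}^n$ and $s\in\{\pm1\}^m$. In the bipartite degree-corrected blockmodel (Bi-DCSBM), the entries of $B$ are independent Bernoulli variables with means
$$
\Omega_{ij}=\frac{2D}{m}\,\theta_i\phi_j\,P(z_i,s_j),\qquad P(u,v)=a1\{u=v\}+b1\{u\ne v\}.
$$
We assume $D/m=n^{\gamma-1+o(1)}$. Thus a row has of order $D$ edges and a column has $n^{\gamma+o(1)}$. Except in Section 5, $D=\log n$.

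The class $\mathcal M$ consists of the parameters for which $\theta_i,\phi_j\in[1,C_0]$, each left community has at least $n/3$ nodes, and $|\sum_j\phi_js_j|\le\xi_nm$.

An estimator $\hat z$ is $(\varepsilon,\delta)$-*column-DP* if
$$\mathbb P(\hat z(B)\in S)\le e^\varepsilon\,\mathbb P(\hat z(B')\in S)+\delta$$
for all $S$ and all $B,B'$ differing in one column. Define
$$
\mathrm{err}(\hat z,z)=\min_\pm\frac1n\#\{i:\hat z_i\ne\pm z_i\},\qquad
\mathcal R=\inf_{\hat z}\sup_{\mathcal M}\mathbb E\,\mathrm{err}(\hat z,z),
$$
where the infimum is over $(\varepsilon,\delta)$-column-DP estimators.

### 2.2 The Minimax Exponent

The concave function
$$\psi(t)=a(1-e^{-t})+b(1-e^t)$$
has maximum $\psi_*=(\sqrt a-\sqrt b)^2$ at $t_*=\frac12\log(a/b)$. The non-private risk is $n^{-\psi_*+o(1)}$. Put
$$
t_\varepsilon=\min\{\varepsilon/2,t_*\},\qquad G(t)=\psi(t)-(t-t_\varepsilon)\psi'(t).
$$
On $[t_\varepsilon,t_*]$, the function $G$ increases strictly from $\psi(t_\varepsilon)$ to $\psi_*$. For $\gamma$ in this range, let $t_\gamma$ solve $G(t_\gamma)=\gamma$. Define
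$$
E=\begin{cases}
\psi(t_\varepsilon),&\gamma<\psi(t_\varepsilon),\\
t_\varepsilon\psi'(t_\gamma),&\psi(t_\varepsilon)<\gamma\le\psi_*,\\
0,&\gamma>\psi_*.
\end{cases}
$$

**Theorem 1.** *Fix $\varepsilon>0$ with $\gamma\ne\psi(t_\varepsilon)$. Let $\delta=n^{-\kappa}$ for a fixed $\kappa\ge1$ with $\kappa>E$. Then*
$$\mathcal R=n^{-E+o(1)}.$$
*If $\gamma>\psi_*$, then moreover $\mathcal R\to1/2$. For every $E'<E$, a polynomial-time private estimator has risk at most $n^{-E'}$ for large $n$.*

Thus the threshold $\gamma=\psi_*$ does not depend on $\varepsilon$. At $\gamma=\psi(t_\varepsilon)$, the exponent drops from $\psi(t_\varepsilon)$ to $t_\varepsilon\psi'(t_\varepsilon)$. When $\varepsilon\ge\log(a/b)$ the middle phase is empty, so privacy either leaves the exponent unchanged or makes recovery impossible.

For example, take $a=1$, $b=1/9$ and $m=\sqrt n$. The non-private risk is $n^{-4/9+o(1)}$, and the private risk tends to $1/2$.

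The middle phase has the following interpretation. A fraction $n^{-\psi(t)+t\psi'(t)}$ of the nodes have margin $z_i(Bs)_i\approx\psi'(t)D$. Privacy forces each of them to be mislabelled with probability at least about $n^{-t_\varepsilon\psi'(t)}$, which gives $n^{1-G(t)}$ errors. If this number exceeds $m$, the locations of the errors reveal more about $B$ than privacy allows. The estimator must then hide them by erring at the same rate on easy nodes.

## 3 Column-Private Sequential Community Detection

The procedure takes a slope $\lambda\in(0,\varepsilon/2)$, positive constants $x_0,c,c_0,C_1$, and positive integers $r,L$. These are chosen for accuracy in Section 4. Fix $\eta>0$ such that
$$
\eta<\min\{1/2,\ x_0/7,\ c/(20\lambda)\},\qquad(2+2\eta)\lambda+2\eta\le\varepsilon, \tag{1}
$$
and set
$$
\bar\kappa=\kappa+\lambda x_0+1,\quad w=\eta D,\quad k=\lceil4\bar\kappa D/\eta\rceil,\quad p=\lceil100\bar\kappa/\eta^3\rceil,\quad R=\lceil D^3\rceil .
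$$
No model is assumed in this section.

### 3.1 One-column Perturbation and Stability Certificate

**Column labels.** Split the columns at random into $R$ batches of nearly equal size. For a batch $A$, delete the diagonal of $B_A^\top B_A$, take its two leading eigenvectors, normalize their rows, and apply 2-means. This gives a partition $A_+,A_-$. For every column $j$, put
$$
\ell_A(j)=\log\frac{1+\sum_{l\in A_+}|B_j\cap B_l|}{1+\sum_{l\in A_-}|B_j\cap B_l|}.
$$
The batch votes $+1$ on the pair $(j,l)$ if $|\ell_A(j)-\ell_A(l)|\le c_0$, and $-1$ otherwise. Let $W_{jl}$ be the average vote, and let $v$ be a unit top eigenvector of $W$. Define
$$\alpha=Wv/\sqrt m,\qquad\hat s_j=[2\alpha_j]_{-1}^1 .$$
All ties are broken by fixed rules.

**Margins.** For column weights $\omega\in[-1,1]^m$ and node marks $\mu\in[0,1]^n$, let
$$
V_i^\pm(\omega,\mu)=\max\Big\{\sum_ju_j:\ 0\le u_j\le B_{ij}(\pm\omega_j)_+,\ \ \sum_jB_{lj}u_j\le r(1-\mu_l)\ \text{for all }l\ne i\Big\},
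$$
and put $T_i=V_i^+-V_i^-$. A mark $\mu_l=1$ retires every column that contains $l$.

**Proposition 1.**

*(a) We have $|T_i(\omega,\mu)-T_i(\omega',\mu)|\le\sum_j|\omega_j-\omega_j'|$. The sum is over columns that contain $i$ and contain no $l\ne i$ with $\mu_l=1$.*

*(b) We have $|T_i(\omega,\mu)-T_i(\omega,\mu')|\le2r\sum_l|\mu_l-\mu'_l|$. The sum is over nodes $l\ne i$ that share with $i$ a column of nonzero weight.*

*(c) If $\omega$ and $\omega'$ differ in $t$ coordinates, then $\|T(\omega,0)-T(\omega',0)\|_{(p)}\le2t+2rp^2$.*

*(d) If any two rows share at most $r$ columns, then $T(\omega,0)=B\omega$.*

**Column weights.** We next measure whether a column contains too many nodes of small margin. Put $\tau_u=0$ for $u\le L$, and
$$\tau_{L+u}=\min\{x_0D,\ (cD+\log u)/\lambda\},\qquad u\ge1.$$
For $x\in\mathbb R^n$, let $x_{(1)}\le x_{(2)}\le\cdots$ be the values $|x_i|$, $i\in B_j$. Define
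$$
\Phi_j(x)=\big\|\big((\tau_u-x_{(u)})_+\big)_{u\le|B_j|}\big\|_{(p)} .
$$
Sorting is a contraction in every symmetric norm, by Lidskii's theorem for diagonal matrices (Bhatia, 1997). Hence
$$|\Phi_j(x)-\Phi_j(x')|\le\|x-x'\|_{(p)}.\tag{2}$$
For $J\subseteq[m]$, write $\Psi_j(J)=\Phi_j(T(\hat s1_J,0))$. Set
$$
\rho_j=\frac17\min_{J_1\subseteq[m]}\max_{J_2\subseteq J_1}\big\{\Psi_j(J_2)+3|[m]\setminus J_1|-3|J_1\setminus J_2|\big\},\qquad
\omega_j=\hat s_j\Big[1+\eta-\frac{\eta\rho_j}{k}\Big]_0^1 .
$$

**Definition.** The certificate $\Gamma(B)$ is the least integer $t\in[0,k)$ for which the following conditions hold. It equals $k$ if there is no such $t$.

1. $\lambda_{\max}(W)\ge(0.95-t/D^2)m$.
2. Every row has at most $C_1D+t$ edges.
3. All but at most $t$ columns satisfy both $|\alpha_j|\ge0.9-t/D^2$ and $\rho_j\le t$.

Small values of $\Gamma$ indicate stability. Primes will denote quantities computed from $B'$.

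**Proposition 2.** *For large $n$ and every split into batches, the following hold.*

*(a) Each $\rho_j$ is computable in polynomial time, and $|7\rho_j-\Phi_j(T(\hat s,0))|\le2rp^2$.*

*(b) If $B$ and $B'$ differ in one column, then $|\Gamma(B)-\Gamma(B')|\le1$.*

*(c) Suppose they differ in column $j_0$ and $\Gamma(B)<k$. For a suitable sign of $v'$, we have $\hat s_j=\hat s'_j=\omega_j=\omega'_j$ for all but at most $k-1$ indices $j\ne j_0$. Moreover, $\sum_{j\ne j_0}|\omega_j-\omega'_j|\le2\eta$.*

### 3.2 SeqPTR

Put $x_1=x_0D-4w$, and let $\sigma\in(0,\lambda]$ be a small constant. Let $h$ be the continuous function with $h(0)=0$ whose slope is $\sigma$ on $[0,3w]$, $\lambda$ on $[3w,x_1]$, and zero afterwards. Define a nondecreasing function $f$ by
$$f(-x)=\tfrac12e^{-h(x)}=1-f(x),\qquad x\ge0 .$$
Let $\chi$ equal one on $[2w,x_1+w]$, vanish outside $(w,x_1+2w)$, and be linear on the two remaining intervals.

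**Algorithm 1 (SeqPTR).**

1. Compute $\Gamma(B)$, $\omega$ and $T^0=T(\omega,0)$.
2. If $\Gamma(B)+\mathrm{Lap}(1/\eta)>k/2$, output a fixed vector and stop.
3. Set $\mu=0$. For $i=1,\dots,n$:
   - compute $\tilde T_i=T_i(\omega,\mu)$;
   - draw $y_i\in\{\pm1\}$ with $\mathbb P(y_i=1)=f(\tilde T_i)$;
   - set $\mu_i=\chi(-y_iT_i^0)$.
4. Output $y$ multiplied by an independent uniform sign.

The flat part of $h$ makes nodes with large margins cost no privacy. The small slope $\sigma$ makes nearly tied nodes cheap. The remaining expensive event is a label drawn against a moderate margin. That event retires the columns of the node, so each column pays for it at most once.

**Theorem 2.** *If the constant $\sigma$ is small enough, then SeqPTR is $(\varepsilon,n^{-\kappa})$-column-DP for all large $n$.*

The procedure needs polynomially many linear programs, eigendecompositions and planar 2-means computations. Running time is measured with exact real arithmetic and sampling.

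## 4 Rate Optimality of SeqPTR under the Bi-DCSBM

### 4.1 Upper Bound and Consistency

**Theorem 3.** *Suppose $0<\lambda<\varepsilon/2$, $x_0>0$, and some $t_0\in[\lambda,t_*]$ satisfies*
$$4c:=\psi(t_0)-(t_0-\lambda)x_0-\gamma>0.\tag{3}$$
*There are constants $c_0,C_1,r,L$ such that, for every $\eta$ satisfying (1), SeqPTR has*
$$
\sup_{\mathcal M}\mathbb E\,\mathrm{err}(\hat z,z)\le n^{-\min\{\psi(\lambda),\,\lambda x_0\}+7\lambda\eta+o(1)}.
$$

### 4.2 Lower Bound

The first bound is non-asymptotic and does not use the blockmodel.

**Theorem 4.** *Let $n\ge4$ and let $z$ be uniform on $\{\pm1\}^n$. Given $z$, suppose the entries of $B$ are independent and row $i$ has law $P_{i,z_i}$. Put*
$$\beta=\min_i\{1-\mathrm{TV}(P_{i,+},P_{i,-})\}.$$
*Every $(\varepsilon,\delta)$-column-DP estimator satisfies*
$$
I(\hat z;z)\le\frac{4m(\varepsilon+n\delta)}\beta,\qquad
\mathbb E\,\mathrm{err}(\hat z,z)\ge\frac12-\sqrt{\frac{2m(\varepsilon+n\delta)}{n\beta}+\frac1{2n}} .
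$$

Here $\beta/2$ is the smallest Bayes error for a single node. The theorem applies even when $s$ is public. In that case, adding Laplace noise to $Bs$ and taking signs is edge-private and consistent. The obstruction is therefore specific to column privacy.

**Theorem 5.** *Fix $\varepsilon>0$, and let $\delta=n^{-\kappa}$ with $\kappa\ge1$. If $t\in[t_\varepsilon,t_*]$ and $t_\varepsilon\psi'(t)<\kappa$, then $\mathcal R\ge n^{-G(t)-o(1)}$. If in addition $G(t)<\gamma$, then*
$$\mathcal R\ge n^{-t_\varepsilon\psi'(t)-o(1)}.$$

*Proof of Theorem 1.* Suppose $\gamma<\psi(t_\varepsilon)$. Apply Theorems 2 and 3 with $\lambda=t_0$ slightly below $t_\varepsilon$, with $x_0=\psi(\lambda)/\lambda$, and with $\eta$ small. Theorem 5 with $t=t_\varepsilon$ gives the matching lower bound.

Suppose $\psi(t_\varepsilon)<\gamma\le\psi_*$. The lower bound follows from Theorem 5 as $t\uparrow t_\gamma$. The upper bound is trivial if $\gamma=\psi_*$. Otherwise take $t_0=t_\gamma$, then $x_0$ slightly below $\psi'(t_\gamma)$, and then $\lambda<t_\varepsilon$ close enough to $t_\varepsilon$ that (3) holds. Concavity gives $\psi(t_\varepsilon)\ge t_\varepsilon\psi'(t_\gamma)$, so the exponent in Theorem 3 approaches $E$.

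Suppose $\gamma>\psi_*$. Take all degree parameters equal to one and $s$ as balanced as possible. A uniform $z$ is admissible with probability $1-o(1)$. Section D.3 shows that $\beta\ge n^{-\psi_*-o(1)}$, so Theorem 4 gives $\mathcal R\to1/2$. ∎

The last argument applies even to growing budgets $\varepsilon=n^{\gamma'}$ with $\gamma'<\gamma-\psi_*$.

## 5 Column-Private Community Detection on Denser Networks

When left degrees are superlogarithmic, the relevant budgets tend to zero.

**Theorem 6.** *Suppose $D/\log n\to\infty$ and $\varepsilon D/\log n\to\zeta\in(0,\infty)$. Let $\delta=\varepsilon n^{-\kappa}$ for a fixed $\kappa>\zeta(a-b)/2$. Then*
$$\mathcal R=n^{-\zeta(a-b)/2+o(1)},$$
*and every smaller exponent is attained in polynomial time. In particular, if $\zeta>2/(a-b)$, exact recovery holds with probability tending to one.*

Since $\theta_0^2\asymp D/m$, this budget has order $\log n/(\theta_0^2m)$. Up to logarithms, it is smaller than the Bi-NetPTR requirement by a factor $\sqrt n/\theta_0^2$.

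## SUPPLEMENTARY MATERIAL

### A Proofs of the Perturbation Bounds

*Proof of Proposition 1.* For (a), truncate an optimal $u$ to the new upper bounds. This preserves feasibility and loses at most $|(\pm\omega_j)_+-(\pm\omega_j')_+|$ in coordinate $j$. Nothing is lost on the omitted columns, where $u_j=0$. Exchange $\omega$ and $\omega'$, and add the bounds for the two signs.

For (b), restore each violated constraint by decreasing the coordinates it involves. Constraint $l$ costs at most $r|\mu_l-\mu_l'|$ for each sign.

For (c), let $J$ be the set of differing coordinates, and fix a sign and a set $S$ of $p$ nodes. For $i\in S$, let $u^{(i)}$ optimize whichever of the two programs has the larger value. Zeroing it on $J$ makes it feasible for the other program. The two values therefore differ by at most $\sum_{j\in J}u^{(i)}_j$. At most $rp$ of this mass lies on columns containing another node of $S$. The remaining columns are disjoint for different $i$, and $u_j^{(i)}\le1$. The sum over $S$ is thus at most $t+rp^2$ for each sign.

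For (d), the upper bounds on $u$ are themselves feasible. ∎

*Proof of Proposition 2.* Fix $j$, and write $\Psi=\Psi_j$ and $\Delta=2rp^2$. By (2) and Proposition 1(c),
$$|\Psi(J)-\Psi(J')|\le2|J\setminus J'|+\Delta\qquad\text{for }J'\subseteq J.$$
Define
$$
\Psi^1(J)=\max_{J'\subseteq J}\{\Psi(J')-3|J\setminus J'|\},\qquad
\Psi^2(J)=\min_{J'\subseteq J}\{\Psi^1(J')+3|J\setminus J'|\},
$$
so that $7\rho_j=\Psi^2([m])$. Then $\Psi\le\Psi^1\le\Psi+\Delta$, and a maximizer deletes at most $\Delta$ columns. Also,
$$\Psi^1(J')+3|J\setminus J'|\ge\Psi(J)-\Delta+|J\setminus J'|.$$
Hence $|\Psi^2-\Psi|\le\Delta$, and a minimizer deletes at most $2\Delta$ columns. Since $\Delta$ is a constant, (a) follows.

For $l\in J$, the definitions give $\Psi^1(J\setminus l)\le\Psi^1(J)+3$ and $\Psi^2(J)\le\Psi^2(J\setminus l)+3$. Removing $l$ from a minimizer for $\Psi^2(J)$ and using the first inequality gives $\Psi^2(J\setminus l)\le\Psi^2(J)+3$. Compare $B$ and $B'$ through the set $[m]\setminus j_0$ and apply Proposition 1(a). For $j\ne j_0$ this gives
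$$7|\rho_j-\rho'_j|\le6+p\sum_{l\ne j_0}|\hat s_l-\hat s'_l|.\tag{4}$$
The values $\rho'_j$ and $\Gamma(B')$ do not depend on the sign of $v'$.

Now let $\Gamma(B)=t<k$. For $j,l\ne j_0$, only one batch can change its vote on $(j,l)$. Hence $|W_{jl}-W'_{jl}|\le2/R$, and
$$\|W-W'\|_F\le2m/R+\sqrt{8m}\le3m/R.$$
Since $\lambda_{\max}(W)\ge0.9m$ and $\|W\|_F\le m$, all other eigenvalues are at most $0.44m$. The Davis–Kahan theorem gives $\|v-v'\|=O(1/R)$ for a suitable sign. Consequently $|\alpha_j-\alpha_j'|=O(D^{-3})$ for $j\ne j_0$.

Let $J$ be the set of at most $t$ exceptional columns in condition 3. Outside $J\cup\{j_0\}$ we have $\hat s_j=\hat s_j'\in\{\pm1\}$. The sum in (4) is therefore $O(kD^{-3})=o(1)$, so $|\rho_j-\rho'_j|\le1$ for $j\ne j_0$. Thus $B'$ satisfies all three conditions with $t+1$. The inequality $\Gamma(B')\le\Gamma(B)+1$ is trivial when $\Gamma(B)=k$, so (b) follows by symmetry.

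Outside $J\cup\{j_0\}$ we also have $\rho_j,\rho'_j\le k$, so the weights equal the labels there. Each $j\in J\setminus j_0$ has $|\omega_j-\omega_j'|\le\eta/k+O(D^{-3})$. This proves (c). ∎

### B Proof of Theorem 2

Condition on the batches. Let $B$ and $B'$ be adjacent, and suppose first that $\Gamma(B)<k$. Replacing $v'$ by $-v'$ replaces the law of $y$ by that of $-y$, which does not affect the final output. We may therefore use the sign in Proposition 2(c).

Form one matrix with $m+1$ columns that contains both versions of the changed column. Each run gives weight zero to the version it does not have. The vectors $\hat s,\hat s',\omega,\omega'$ then agree outside $k+1$ coordinates, and
$$\|\omega-\omega'\|_1\le2+2\eta\le3.$$
Call a column *live* if $\omega_j\ne0$ or $\omega_j'\ne0$. Two distinct nodes are *neighbors* if they share a live column. Each node lies in at most $C_1D+k\le C_2D$ columns, for a constant $C_2$.

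**Step 1: live columns contain few uncertain nodes.** A live column has $\rho_j\le2k/\eta$ or $\rho_j'\le2k/\eta$. By Propositions 2(a) and 1(c), together with (2),
$$\Phi_j(T^0)\le14k/\eta+2(k+1)+4rp^2\le20k/\eta\le pw.$$
Rank the nodes of $B_j$ by $|T_i^0|$. At most $p$ of the deficits in the definition of $\Phi_j$ exceed $w$. Let $X_j$ consist of those nodes and the first $L$ nodes. Then $|X_j|\le L_1:=L+p$.

Call $i$ *sensitive* if $|T_i^0|<x_0D-w=x_1+3w$. For sensitive $i$, put
$$q_i=\max\{f(-|x|):|x-T_i^0|\le w/2\},$$
and put $q_i=0$ otherwise. The bound
$$h(x)\ge\lambda(\min\{x,x_1\}-3w)\tag{5}$$
gives $q_i\le e^{-\lambda|T_i^0|+6\lambda w}$. A sensitive node of rank $L+u$ outside $X_j$ has $|T_i^0|\ge\tau_{L+u}-w$. This forces $\tau_{L+u}<x_0D$, so $q_i\le n^{7\lambda\eta-c}/u$. By (1), every live column satisfies
$$\sum_{i\in B_j\setminus X_j}q_i\le n^{-c/2}.\tag{6}$$

**Step 2: marks are rare.** Given a vector $y$, both runs have well-defined marks and margins. Call $i$ *upset* if it is sensitive and $y_iT_i^0\le-3w/4$. Since $|T_i^0-T_i^{0\prime}|\le3$, both $\mu$ and $\mu'$ are supported on upset nodes.

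Let $L_3$ be a constant, specified below. If $i$ has at most $L_3$ upset neighbors among its predecessors, Proposition 1 gives
$$\max\{|\tilde T_i-T_i^0|,\ |\tilde T_i'-T_i^0|\}\le2rL_3+3\le w/2.\tag{7}$$
In the run on $B$, the conditional probability that such a node is upset is at most $\bar q_i=\min\{q_i,n^{-\sigma\eta/4}\}$.

Let $i_*$ be the first node with more than $L_3$ upset neighbors among its predecessors, or $\infty$ if there is none. Put $U_i=1\{i<i_*,\ i\text{ is upset}\}$. Then $\mathbb P(U_i=1\mid y_1,\dots,y_{i-1})\le\bar q_i$. A union bound gives, for every set $S$ and integer $t\ge1$,
$$\mathbb P\Big(\sum_{i\in S}U_i\ge t\Big)\le\Big(\sum_{i\in S}\bar q_i\Big)^t.$$
For $S=B_j\setminus X_j$, the sum is at most $n^{-c/2}$. For the neighbors of a node, it is at most
$$C_2D(L_1n^{-\sigma\eta/4}+n^{-c/2})\le n^{-c'}$$
with a constant $c'>0$. Set
$$L_2=L_1+\lceil2(\bar\kappa+1)/c\rceil,\qquad L_3=\lceil(\bar\kappa+1)/c'\rceil.$$
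If $i_*<\infty$, then $i_*$ has more than $L_3$ neighbors with $U_i=1$. Hence the following event $\mathcal E$ has probability at least $1-2n^{-\bar\kappa}$ under $B$:

- every live column has at most $L_2$ upset nodes;
- every node has at most $L_3$ upset neighbors.

On $\mathcal E$, inequality (7) holds for all $i$. The constants $L_1,L_2,C_2$ do not depend on $\sigma$.

**Step 3: only fully marked nodes are expensive.** Fix $y\in\mathcal E$. Let $g_i$ be the essential supremum of $(\log f)'$ on the interval $|x-y_iT_i^0|\le w/2$. Almost everywhere, $0\le(\log f)'(x)\le h'(|x|)\le\lambda$. For $x>0$ we also have $(\log f)'(x)\le2\lambda f(-x)$.

Suppose $\mu_i<1$ and $g_i>0$. Then $|T_i^0|\le x_1+w/2$, so $i$ is sensitive, and the definition of $\chi$ gives $y_iT_i^0>-2w$. The interval therefore lies in $(-3w,\infty)$. On $[-3w,3w]$ the derivative is at most $\sigma$. Beyond $3w$ it is at most $\lambda e^{-3\sigma w}\le\sigma$. Thus $g_i\le\sigma$.

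If moreover $i\in B_j\setminus X_j$ for a live column $j$, then $q_i\le n^{-c/2}<f(-3w)$. The interval then avoids $[-3w,3w]$, so $g_i\le2\lambda q_i$. By (6), every live column satisfies
$$\sum_{i\in B_j:\ \mu_i<1}g_i\le L_1\sigma+2\lambda n^{-c/2}\le2L_1\sigma.\tag{8}$$

**Step 4: the privacy loss.** The probability of $y$ under $B$ is $\prod_if(y_i\tilde T_i)$. By (7), the log-likelihood ratio at $y$ is at most $\sum_ig_i|\tilde T_i-\tilde T_i'|$. We first change $\omega$ to $\omega'$, and then change $\mu$ to $\mu'$.

By Proposition 1(a), changing the weight of column $j$ affects its nodes only up to and including the first one with $\mu_i=1$. By (8), the first change contributes at most
$$(2+2\eta)(\lambda+2L_1\sigma).$$
Since $\chi$ is $1/w$-Lipschitz,
$$\|\mu-\mu'\|_1\le\frac1w\sum_{l\text{ upset}}\ \sum_{j:\,l\in B_j}|\omega_j-\omega_j'|\le\frac{3L_2}w.$$
The sum of $g_i$ over the neighbors of any node is at most $\lambda L_3+2C_2DL_1\sigma$. By Proposition 1(b), the second change contributes at most
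$$\frac{6rL_2}{w}(\lambda L_3+2C_2DL_1\sigma)=\frac{12rC_2L_1L_2}{\eta}\,\sigma+o(1).$$
For a small enough constant $\sigma$ and large $n$, the total is at most $(2+2\eta)\lambda+\eta\le\varepsilon-\eta$.

By Proposition 2(b), the Laplace test is $\eta$-DP. The privacy inequality for the ordered pair $(B,B')$ therefore holds with parameters $(\varepsilon,2n^{-\bar\kappa})$. If instead $\Gamma(B)=k$, the test passes with probability at most $n^{-\bar\kappa}$, and the same inequality follows from the privacy of the test alone. Finally, $2n^{-\bar\kappa}\le n^{-\kappa}$. ∎

### C Proof of Theorem 3

All estimates are uniform over $\mathcal M$. Put $S_i=z_i(Bs)_i$ and $\bar\phi=m^{-1}\sum_j\phi_j\ge1$. For $0\le t\le t_*$, the balance condition gives
$$
\mathbb Ee^{-tS_i}\le\exp\Big\{\sum_j\Omega_{ij}(e^{-tz_is_j}-1)\Big\}=e^{-D\theta_i\bar\phi\psi(t)+o(D)}\le n^{-\psi(t)+o(1)}.\tag{9}
$$
The same final bound holds conditionally on any single entry of the row.

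**Lemma 1.** *There are constants $c_0,C_1,r,L$ such that the following hold with probability $1-O(n^{-\bar\kappa})$.*

*(i) $|W_{jl}-s_js_l|\le4/R$ for all $j,l$.*

*(ii) Each row has at most $C_1D$ edges, and any two rows share at most $r$ columns.*

*(iii) $\Phi_j(Bs)=0$ for all $j$.*

*Proof.* (i) The assertions in this part hold with overwhelming probability. Let
$$Q_{uv}=\sum_i\theta_i^2P(z_i,u)P(z_i,v),\qquad u,v\in\{\pm\}.$$
Its entries have order $n$ and its determinant has order $n^2$. We can thus fix $c_0>0$ with $\log(Q_{++}Q_{--}/Q_{+-}^2)\ge2c_0$.

Fix a batch $A$. Each right community has at least $m/(3C_0)$ columns, so it occupies a fraction at least $1/(4C_0)$ of $A$. The matrix $\bar H=\Omega_A^\top\Omega_A$ has entries $(2D/m)^2\phi_j\phi_lQ_{s_js_l}$. It has rank two, and both nonzero eigenvalues are $n^{\gamma+o(1)}$.

No row has more than $D^2$ edges, and discarding such rows changes expectations negligibly. After this truncation, $B_A^\top B_A$ is a sum of independent positive semidefinite matrices of norm at most $D^2$. Its mean has norm $n^{\gamma+o(1)}$. By the matrix Bernstein inequality (Tropp, 2012), it is within $n^{\gamma/2+o(1)}$ of its mean in spectral norm. Deleting the diagonal at most doubles this deviation, and the diagonal of $\bar H$ has norm $O(\|\bar H\|/|A|)$. The matrix that we cluster is therefore within $o(\|\bar H\|)$ of $\bar H$, and the two nonzero eigenvalues of $\bar H$ have the same order.

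The rows of the eigenvector matrix of $\bar H$ have norms of order $|A|^{-1/2}$. They point in two orthogonal directions according to $s_j$. By Davis–Kahan, the normalized empirical rows are within total squared distance $o(|A|)$ of these directions, up to a rotation. Hence 2-means misplaces $o(|A|)$ columns (Lei and Rinaldo, 2015). Name its two clusters accordingly; the votes do not depend on this choice.

Let $j\notin A$. Chernoff's inequality gives $\sum_i\Omega_{ij}B_{il}=(1+o(1))\sum_i\Omega_{ij}\Omega_{il}$ for all $l\in A$. Given $B_A$, the count $\sum_{l\in A_u}|B_j\cap B_l|$ is a sum over rows of independent terms in $[0,D^2]$. Its conditional mean is
$$(1+o(1))(2D/m)^2\phi_jQ_{s_ju}\sum_{l\in A_u}\phi_l=n^{\gamma+o(1)}.$$
A second application of Chernoff's inequality gives
$$\ell_A(j)=\log(Q_{s_j+}/Q_{s_j-})+C_A+o(1),$$
where $C_A$ does not depend on $j$. Every batch containing neither $j$ nor $l$ thus votes $s_js_l$, which proves (i).

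(ii) The degree bound follows from Chernoff's inequality. Two rows share $O(D^2/m)=n^{\gamma-1+o(1)}$ columns in expectation. They share at least $r$ with probability at most $n^{r(\gamma-1)+o(1)}$, so a large constant $r$ suffices.

(iii) Fix $j$. The variables $Z_i=B_{ij}1\{|S_i|<x_0D\}e^{-\lambda|S_i|}$ are independent, and
$$Z_i\le B_{ij}\,n^{(t_0-\lambda)x_0}e^{-t_0S_i}.$$
By (3) and (9), $\sum_i\mathbb EZ_i\le n^{-3c}$. The expected number of $Z_i$ exceeding $n^{-2c}$ is at most $n^{-c}$. Hence at most $L$ of them do so, except with probability $n^{-cL}$. By Chernoff's inequality, the others sum to at most $n^{-c}$ with overwhelming probability. Take $L=\lceil(\bar\kappa+1)/c\rceil$ and a union bound over $j$.

Suppose the node of rank $L+u$ in $B_j$ has $|S_i|=x<x_0D$. At least $u$ of the first $L+u$ nodes belong to the second group, so $ue^{-\lambda x}\le n^{-c}$. Thus $x\ge\tau_{L+u}$. This also holds when $x\ge x_0D$, which proves (iii). ∎

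Work on the event of Lemma 1. By (i) and Davis–Kahan, $\lambda_{\max}(W)=(1+o(1))m$, and $\alpha_j=s_j+o(1)$ uniformly in $j$ after a global choice of sign. So $\hat s=s$. Propositions 1(d) and 2(a) give $\rho_j=O(1)$. Therefore
$$\Gamma(B)\le k/4,\qquad\omega=s,\qquad T^0=Bs.$$
The test fails with probability at most $n^{-\bar\kappa}$. By Step 2 of Section B and the monotonicity of $f$,
$$\mathbb P(y_i\ne z_i\mid B,\text{batches})\le f(w/2-S_i)+2n^{-\bar\kappa}.$$
Finally,
$$f(w/2-S_i)\le e^{7\lambda w}\big(e^{-\lambda S_i}+n^{-\lambda x_0}\big).$$
This is trivial for $S_i\le w/2$ and follows from (5) otherwise. Taking expectations and applying (9) proves the theorem. ∎

### D Proofs of the Lower Bounds

#### D.1 The information budget

**Lemma 2.** *If $n\ge4$, the columns of $B$ are independent, and $\hat z$ is $(\varepsilon,\delta)$-column-DP, then $I(\hat z;B)\le m(\varepsilon+n\delta)$.*

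*Proof.* Independence gives $I(\hat z;B)\le\sum_jI(\hat z;B_j\mid B_{-j})$. Fix $B_{-j}$, and let $K_x$ be the output law when $B_j=x$. By privacy, the measure $\min\{K_x,e^\varepsilon K_0\}$ has mass at least $1-\delta$. Hence
$$K_x=(1-\delta)K_x'+\delta K_x'',\qquad K_x'\le e^\varepsilon K_0/(1-\delta),$$
for probability measures $K'_x,K''_x$. Mutual information is convex in the channel, and $B_j$ has entropy at most $n\log2$. Each term is therefore at most
$$(1-\delta)\{\varepsilon-\log(1-\delta)\}+\delta n\log2\le\varepsilon+n\delta.\qquad∎$$

#### D.2 Proof of Theorem 4

Write $H^2(K,K')=\sum(\sqrt K-\sqrt{K'})^2$, which is at most $\mathrm{KL}(K\|K')$. Fix $i$ and put $Y_i=(\hat z,z_{-i})$. The law $K_x$ of $Y_i$ given $B_{i\cdot}=x$ does not depend on $z_i$. Let $Q_\pm$ be the law of $Y_i$ given $z_i=\pm1$. By the triangle inequality for $H$,
$$
\begin{aligned}
I(Y_i;B_{i\cdot}\mid z_i)&=\frac12\sum_\pm\sum_xP_{i,\pm}(x)\,\mathrm{KL}(K_x\|Q_\pm)\\
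&\ge\frac12\sum_x\min_\pm P_{i,\pm}(x)\,\{H^2(K_x,Q_+)+H^2(K_x,Q_-)\}\ \ge\ \frac\beta4H^2(Q_+,Q_-).
\end{aligned}
$$
In the other direction, bounding KL by $\chi^2$ gives
$$I(Y_i;z_i)\le\frac12\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le H^2(Q_+,Q_-).$$
Since $z_{-i}$ is independent of $(z_i,B_{i\cdot})$, we have $I(Y_i;B_{i\cdot}\mid z_i)=I(\hat z;B_{i\cdot}\mid z)$. The labels are independent, and the rows are independent given $z$. Therefore
$$I(\hat z;z)\le\sum_iI(Y_i;z_i)\le\frac4\beta\sum_iI(\hat z;B_{i\cdot}\mid z)\le\frac4\beta I(\hat z;B\mid z).$$
The columns are also independent given $z$, so Lemma 2 proves the first claim.

For $t>0$, the Donsker–Varadhan inequality gives
$$t\,\mathbb E|\langle\hat z,z\rangle|\le I(\hat z;z)+\log2+nt^2/2.$$
Optimize over $t$ and use $\mathrm{err}=\frac12-|\langle\hat z,z\rangle|/(2n)$. ∎

#### D.3 Proof of Theorem 5

**A prior.** Set all degree parameters to one. Give independent uniform labels to a set $U$ of $\lfloor n/4\rfloor$ nodes, and fix balanced labels on the others. By post-processing, we may assume that $\hat z$ agrees with at least half of the fixed labels. Then $-\hat z$ makes at least $|U|$ errors, so
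$$n\,\mathrm{err}(\hat z,z)\ge\#\{i\in U:\hat z_i\ne z_i\}.\tag{10}$$
Under $\mathbb P_M$, let $s$ be uniform among vectors with exactly $M$ positive entries. We only use $M=m/2+O(D)$, for which all parameters lie in $\mathcal M$.

For $i\in U$, let $N_i=(N_i^+,N_i^-)$ count its edges to positive and negative columns. For a state $\nu=(M,N^+,N^-)$, put
$$F_i(\nu)=\mathbb P_M\big(\hat z_i=-1\mid N_i=(N^+,N^-)\big).$$
Given the state, the column types $(s_j,B_{ij})$ are in uniformly random order with a fixed histogram, whatever $z_i$ is. Further conditioning on $z_i$ therefore leaves $F_i$ unchanged.

Suppose one histogram is obtained from another by changing the types of $d$ columns. Choose these columns uniformly within their types and resample their other entries. This couples the two networks so that they differ in at most $d$ columns. Group privacy gives
$$F_i(\nu)\ge e^{-\varepsilon d}F_i(\nu')-d\delta.\tag{11}$$

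**Errors on difficult rows.** Put
$$M_0=\lfloor m/2\rfloor,\qquad N_0=\lfloor(ae^{-t}+be^t)D/2\rfloor,\qquad d=\lfloor\psi'(t)D/2\rfloor.$$
The states $\nu_\pm=(M_0\pm d,\,N_0\pm d,\,N_0\mp d)$ are each $d$ changes away from $\nu_0=(M_0,N_0,N_0)$.

Suppose $F_i(\nu_0)\ge1/2$ for at least half of the nodes in $U$. In the other case, exchange the two signs and use $\nu_-$. For $t\in[t_\varepsilon,t_*]$ we have $\varepsilon\psi'(t)/2=t_\varepsilon\psi'(t)<\kappa$. So (11) gives, for these nodes,
$$F_i(\nu_+)\ge n^{-t_\varepsilon\psi'(t)-o(1)}.$$

Work under $\mathbb P_{M_0+d}$. Given $z_i=1$, the two counts are independent binomials with means $aD+o(1)$ and $bD+o(1)$. In state $\nu_+$ they equal $ae^{-t}D+O(1)$ and $be^tD+O(1)$. Since $D^2/m\to0$, Stirling's formula shows that this state has conditional probability
$$\pi=n^{-\psi(t)+t\psi'(t)+o(1)}.\tag{12}$$
Writing $e_i=\mathbb P(\hat z_i=-1\mid z_i=1)$, we obtain
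$$e_i\ge\pi F_i(\nu_+)\ge n^{-G(t)-o(1)}.\tag{13}$$
Together with (10), this proves the first claim.

**Errors on all rows.** Given $z_i$, the pair $N_i$ is independent of $(z_{-i},s)$. Hence
$$I(\hat z_i;N_i\mid z_i)\le I(\hat z;N_i\mid z,s)\le I(\hat z;B_{i\cdot}\mid z,s).$$
By conditional independence of the rows and Lemma 2, these terms sum to at most $m(\varepsilon+1)$. Thus at least $|U|/4$ nodes satisfy both (13) and
$$I(\hat z_i;N_i\mid z_i=1)=O(m/n)=n^{-\gamma+o(1)}.$$
If such a node had $e_i\le F_i(\nu_+)/4$, the state $\nu_+$ alone would give
$$I(\hat z_i;N_i\mid z_i=1)\ge\pi\big(\sqrt{F_i(\nu_+)}-\sqrt{e_i}\big)^2\ge\pi F_i(\nu_+)/4\ge n^{-G(t)-o(1)}.$$
This is impossible when $G(t)<\gamma$. All these nodes therefore have $e_i>F_i(\nu_+)/4$, and (10) proves the second claim. ∎

At $t=t_*$ we have $d=0$, and (12) shows that $\nu_0$ has probability $n^{-\psi_*+o(1)}$ under either label. Given $s$ and this state, the law of the row does not depend on the label. Hence $\beta\ge n^{-\psi_*-o(1)}$, as used in Theorem 1. Together with (10), this also bounds the non-private risk from below. The matching non-private upper bound follows from (9) and Lemma 1(i), applied to $\mathrm{sign}(B\hat s)$.

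### E Proof of Theorem 6

For the lower bound, use the prior and states of Section D.3 with $t=0$. Given $z_i=1$, Chebyshev's inequality shows that the state is within $o(D)$ changes of $\nu_+$ with probability tending to one. By (11), at least half of the nodes in $U$ satisfy
$$e_i\ge(1-o(1))\big\{\tfrac12e^{-\varepsilon(a-b)D/2-o(\varepsilon D)}-O(D\delta)\big\}=n^{-\zeta(a-b)/2-o(1)}.$$
Now apply (10).

For the upper bound, fix $\vartheta\in(0,1)$ and a large constant $\Lambda$. Sample $m'=\lceil\Lambda m\log n/D\rceil$ columns without replacement. Running an $(\varepsilon',\delta')$-DP procedure on this sample is
$$\Big(\frac{m'}m(e^{\varepsilon'}-1),\ \frac{m'}m\delta'\Big)\text{-DP}$$
(Balle et al., 2018). Take $\varepsilon'=\vartheta\zeta/\Lambda$ and $\delta'=n^{-\kappa-1}$. For large $\Lambda$ and $n$, the result is $(\varepsilon,\delta)$-column-DP.

With overwhelming probability, the sampled network belongs to the class of Section 2.1 with degree scale $\log n$ and parameters $\Lambda a,\Lambda b,2C_0,2\xi_n,\gamma$. The rounding of $m'$ is absorbed into the $\theta_i$. For this network, $\psi$ is replaced by $\Lambda\psi$.

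Apply Theorem 3 with $\lambda=\vartheta\varepsilon'/2$, with $x_0=\vartheta\Lambda(a-b)$, and with a fixed small $t_0$ such that $\psi(t_0)>\vartheta(a-b)t_0$. Condition (3) holds for large $\Lambda$. As $\Lambda\to\infty$,
$$\min\{\Lambda\psi(\lambda),\lambda x_0\}\to\vartheta^3\zeta(a-b)/2.$$
Taking $\vartheta$ close to one and $\eta$ small proves the upper bound. Exact recovery follows from Markov's inequality when the exponent exceeds one. ∎

## References

Acharya, J., Z. Sun, and H. Zhang (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.

Balle, B., G. Barthe, and M. Gaboardi (2018). Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bun, M., J. Ullman, and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Canonne, C., G. Kamath, A. McMillan, A. Smith, and J. Ullman (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

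Chen, H., V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer, and S. Tiegel (2023). Private estimation algorithms for stochastic block models and mixture models. *NeurIPS*.

Cohen-Addad, V., A. Epasto, H. Kaplan, H. Komlós, and S. Lattanzi (2026). An efficient private algorithm for community detection. arXiv:2606.14540.

Cuff, P. and L. Yu (2016). Differential privacy as a mutual information constraint. *CCS*.

De, A. (2012). Lower bounds in differential privacy. *TCC*.

Duchi, J. and R. Rogers (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.

Dwork, C. and J. Lei (2009). Differential privacy and robust statistics. *STOC*.

Gács, P. and J. Körner (1973). Common information is far less than mutual information. *Problems of Control and Information Theory* 2.

Gu, J. and T. T. Cai (2026). Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867.

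Kaplan, H., Y. Mansour, and U. Stemmer (2021). The sparse vector technique, revisited. *COLT*.

Kasiviswanathan, S., K. Nissim, S. Raskhodnikova, and A. Smith (2013). Analyzing graphs with node differential privacy. *TCC*.

Klopp, O. and I. Zadik (2026). Node-private community detection in stochastic block models. arXiv:2604.09078.

Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics* 43.

Linder, E., S. Raskhodnikova, A. Smith, and T. Steinke (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.

Marchis, L., E. D'souza, T. Flídr, and P.-L. Loh (2026a). Node-private community estimation in stochastic block models: Tractable algorithms and lower bounds. arXiv:2605.15943.

Marchis, L., O. Klopp, P.-L. Loh, and I. Zadik (2026b). Near-optimal node-private community estimation in polynomial-time. arXiv:2607.09441.

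Mohamed, M., D. Nguyen, A. Vullikanti, and R. Tandon (2022). Differentially private community detection for stochastic block models. *ICML*.

Nissim, K., S. Raskhodnikova, and A. Smith (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Sealfon, A. and J. Ullman (2019). Efficiently estimating Erdős–Rényi graphs with node differential privacy. *NeurIPS*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Wang, W. and T. Shen (2026). NetPTR: Optimal differentially private spectral community detection on sparse networks. arXiv preprint, June 2026.

Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *Annals of Statistics* 44.

Zhou, Z. and A. A. Amini (2020). Optimal bipartite network clustering. *Journal of Machine Learning Research* 21.
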